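# How many centroids does a radial basis function neural network of Hankel translates need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Radial basis function neural networks (RBFNNs) of Hankel translates of order $\mu>-1/2$ are known to have the universal approximation property for every locally essentially bounded, a.e. continuous, nonpolynomial activation function $\sigma$, provided that centroids and widths are both free. We keep the widths free and confine the centroids to a prescribed set $Z$. When $t^{-\mu-1/2}\sigma(t)$ has an even Taylor expansion at the origin, we determine all the sets $Z$ that preserve universality. Any single centroid suffices, unless this function is entire with Fejér gaps, and then $Z$ suffices exactly when it is infinite. The proof rests on a Müntz theorem for Hankel translates of monomials. With no assumption at the origin, every unbounded or somewhere dense $Z$ suffices, except for activations of surface spline type. These require $Z$ to be unbounded or to be dense, depending on $\mu$.

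**Keywords:** universal approximation property; RBF; Hankel translation; centroid; Müntz theorem; Descartes' rule of signs; gap series

**Mathematics Subject Classification:** 41A30, 30B60, 44A35

## 1. Introduction

### 1.1. RBFNNs and the universal approximation property (UAP)

An RBFNN on $\mathbb R^d$ is a linear combination of functions $h(\|\mathbf x-\mathbf z\|/\theta)$, where $h$ is the *activation function*, $\mathbf z$ is a *centroid* and $\theta>0$ is a *width*. A family of networks has the UAP if it is dense in a suitable space of continuous or integrable functions. Sufficient conditions on $h$ were found by Park and Sandberg [1]. The work of Pinkus [2] and of Liao et al. [3] shows that, under mild regularity assumptions, only polynomials have to be excluded. These results let the centroids range over the whole space.

### 1.2. RBFNNs of Hankel translates

Let $I=(0,\infty)$ and $\mu>-1/2$. Write $\tau_s$ for the Hankel translation of order $\mu$, and $(\lambda_r\sigma)(t)=\sigma(rt)$. An RBFNN of Hankel translates is a linear combination of functions $\tau_s(\lambda_r\sigma)$, with centroids $s\in I$ and widths $r\in I$. Approximation is measured by the seminorms
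$$\|u\|_{\mu,\infty,c}=\operatorname*{ess\,sup}_{0<t\le c}\,|t^{-\mu-1/2}u(t)|\qquad(c\in I).$$
The functions for which all of them are finite form the space $L^\infty_{\mu,\ell}$. Those for which $t^{-\mu-1/2}u(t)$ extends continuously to $[0,\infty)$ form $C_\mu$.

Following joint work with Arteaga [4], Marrero [5] proved that for $\sigma\in C_\mu$ these networks are dense in $C_\mu$ exactly when $t^{-\mu-1/2}\sigma(t)$ is not an even polynomial. In [6, Theorem 4.6] she extended this to every a.e. continuous $\sigma\in L^\infty_{\mu,\ell}$.

### 1.3. Prescribed centroids

Both theorems use every point of $I$ as a potential centroid. We ask which centroids are actually needed.

**Definition 1.1.** *A nonempty set $Z\subset I$ is* sufficient *for $\sigma$ if, given $u\in C_\mu$, $c\in I$ and $\varepsilon>0$, some*
$$g\in\operatorname{span}\{\tau_s(\lambda_r\sigma):s\in Z,\ r\in I\}$$
*satisfies $\|u-g\|_{\mu,\infty,c}<\varepsilon$.*

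For standard translates in the plane, Agranovsky and Quinto [7] found all the sets of centroids for which sums of *arbitrary* continuous radial functions are dense. No finite set is among them. The Hankel setting is different: when $2\mu+2$ is an integer $d$, a Hankel translate averages the standard translates over a whole sphere in $\mathbb R^d$. One centroid may therefore be enough, and the problem is to see how the answer depends on $\sigma$. We know of no earlier study of this question.

It leads to a Müntz problem for translated monomials. For untranslated ones, the nondense spaces were described by Clarkson and Erdős [8]; see also [9]. Jaming and Simon [10] treated powers of two translates of the cosine, under arithmetic restrictions on the shift. Sums of few standard shifted powers have been studied through sign changes and Birkhoff interpolation by Avendaño [11] and by García-Marco and Koiran [12]. Lemma 4.1 below is a Hankel counterpart of those counting arguments.

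### 1.4. A glossary of activation functions

By an *activation function* we mean, as in [6], a real, a.e. continuous $\sigma\in L^\infty_{\mu,\ell}$. Its *profile* is $f(t)=t^{-\mu-1/2}\sigma(t)$. Functions that agree a.e. are identified.

- $\sigma\in\pi_\mu$ if $f$ is an even polynomial.
- $\sigma$ is *smooth at the origin* if there are numbers $d_k$ such that $f(t)=\sum_{k\le n}d_kt^{2k}+O(t^{2n+2})$ as $t\to0+$, for every $n$. This holds if $f$ agrees near $0$ with an even $C^\infty$ function, and it imposes nothing elsewhere.
- $\sigma\in\mathcal F_\mu$ if $f(t)=\sum_k d_kt^{2k}$ is a transcendental entire function with *Fejér gaps*, that is, $\sum_{d_k\ne0}1/(k+1)<\infty$.
- $\sigma\in\mathcal R_\mu$ if $f(t)=p_0(t^2)+p_1(t^2)\psi_\beta(t)$, where $p_0$ and $p_1\neq0$ are polynomials and $\beta>0$. Here $\psi_\beta(t)=t^\beta$ for $\beta\notin2\mathbb N$, and $\psi_\beta(t)=t^\beta\log t$ for $\beta\in2\mathbb N$. These are the activations of *surface spline type*.
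- $\mathcal P_\mu\subset\mathcal R_\mu$ is the *polyharmonic* subclass, defined by $\beta+2\mu\in2\mathbb Z$.

### 1.5. Structure and main results

Our main results (Theorems 3.3, 4.5 and 5.4) give the following classification.

| Activation function | $Z$ is sufficient if, and only if, |
|---|---|
| smooth at the origin, not in $\pi_\mu\cup\mathcal F_\mu$ | $Z$ is nonempty |
| bounded nonconstant profile with a limit at $0$ | $Z$ is nonempty |
| in $\mathcal F_\mu$ | $Z$ is infinite |
| in $\mathcal R_\mu\setminus\mathcal P_\mu$ | $Z$ is unbounded |
| in $\mathcal P_\mu$ | $Z$ is dense in $I$ |

Moreover, for *every* activation function outside $\pi_\mu\cup\mathcal R_\mu$, every unbounded or somewhere dense set is sufficient. The case $Z=I$ corresponds to [6, Theorem 4.6].

Section 2 contains preliminaries. Section 3 deals with a single centroid, Section 4 with finite sets, and Section 5 with unbounded and somewhere dense sets.

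## 2. Preliminaries: the Hankel translation and annihilating measures

Let $w$ be the probability measure on $[0,\pi]$ proportional to $\sin^{2\mu}\theta\,d\theta$. Put $f_r(t)=f(rt)$ and
$$(T_sf)(x)=\int_0^\pi f\Big(\sqrt{x^2+s^2-2xs\cos\theta}\Big)\,dw(\theta).$$
A change of variables in the definition of $\tau_s$ [6, (2.1)] gives
$$\tau_s(\lambda_r\sigma)(x)=\frac{(rsx)^{\mu+1/2}}{2^\mu\Gamma(\mu+1)}\,(T_sf_r)(x).$$
Sufficiency thus concerns uniform approximation on the intervals $(0,c]$ by the functions $T_sf_r$.

Set
$$\Delta=D^2+\frac{2\mu+1}{x}D,\qquad e_k(x)=\frac{x^{2k}}{4^kk!\,(\mu+1)_k},\qquad j_\mu=\sum_{k\ge0}(-1)^ke_k .$$
We use some standard facts (see [13]). The operator $T_s$ is symmetric with respect to $x^{2\mu+1}dx$ and commutes with $\Delta$. It maps $j_\mu(y\,\cdot)$ to $j_\mu(sy)j_\mu(y\,\cdot)$, whence
$$T_se_k=\sum_{j=0}^ke_{k-j}(s)\,e_j.\tag{2.1}$$
In particular, no set is sufficient for $\sigma\in\pi_\mu$. For $z\in\mathbb C$ we have $\Delta^lt^z=q_l(z)t^{z-2l}$, where $q_l(z)=\prod_{0\le i<l}(z-2i)(z-2i+2\mu)$, and
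$$(T_st^z)(x)=\sum_{l\ge0}q_l(z)\,s^{z-2l}e_l(x)\qquad(0\le x<s).\tag{2.2}$$
This is a hypergeometric series in $x^2/s^2$.

Call a finite complex measure $m$ on $I$ *admissible* if it has bounded support and $\int t^{-a}d|m|<\infty$ for some $a>0$. We write
$$\mathcal Mm(z)=\int t^z\,dm(t)\quad(\operatorname{Re}z>-a),\qquad(m\star f)(r)=\int f(rt)\,dm(t).$$
Four classical theorems will be needed [8, 9, 14, 15].

**(A)** (Blaschke) If $m\ne0$ is admissible, the zeros $\omega$ of $\mathcal Mm$ in $\operatorname{Re}z\ge0$ satisfy $\sum(1+\operatorname{Re}\omega)/(1+|\omega|^2)<\infty$.

**(B)** (From Carleman's formula) Let $h\not\equiv0$ be holomorphic on $\operatorname{Re}z\ge0$, with $|h(z)|\le Ce^{C\operatorname{Re}z+b|\operatorname{Im}z|}$. If its zeros, counted with multiplicity, include $N$ progressions of the form $z_0+2\mathbb N_0$, then $b\ge N\pi/2$.

**(C)** (Fabry) A power series whose exponents have density zero, and whose radius of convergence is finite and positive, cannot be continued across any point of its circle of convergence.

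**(D)** (Clarkson–Erdős) If the distinct positive integers $n_k$ satisfy $\sum1/n_k<\infty$, every uniform limit on $[0,R]$ of linear combinations of the $t^{n_k}$ extends holomorphically to $|z|<R$.

Given a real measure $\nu$ on some $[0,c]$ and $s\in I$, let $\nu_s$ be the image of $\nu\otimes w$ under $(x,\theta)\mapsto(x^2+s^2-2xs\cos\theta)^{1/2}$. Thus $\int g\,d\nu_s=\int T_sg\,d\nu$. Put
$$U_\nu(s,z)=\int t^z\,d\nu_s(t),\qquad\widehat\nu(y)=\int j_\mu(xy)\,d\nu(x).$$

**Lemma 2.1.** *(i) The measure $\nu_s$ is admissible, and it is nonzero if $\nu\neq0$. The function $U_\nu$ is continuous on $I\times\{\operatorname{Re}z>-2\mu-1\}$ and holomorphic in $z$.*

*(ii) If $Z$ is not sufficient for $\sigma$, some $\nu\ne0$ satisfies $\nu_s\star f=0$ a.e. for all $s\in Z$. The converse holds if $\sigma\in C_\mu$.*

*Proof.* We have $x^2+s^2-2xs\cos\theta\ge s^2\sin^2\theta$, and $\sin^{-a}\theta$ is $w$-integrable for $a<2\mu+1$. This gives admissibility and, by dominated convergence, the claims about $U_\nu$. If $\nu\ne0$, one of its even moments is nonzero, so the entire function $\widehat\nu$ is not identically zero. Neither is $\widehat{\nu_s}=\widehat\nu\cdot j_\mu(s\,\cdot)$. This proves (i).

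For (ii), redefine $f$ as $0$ at its discontinuities, which makes it Borel and locally bounded. The function $T_sf_r$ is continuous on $I$ [6, Lemma 3.1]. If $rs$ is a continuity point of the original $f$, it also tends to $f(rs)=(T_sf_r)(0)$ at $0$. So, for each $s$, it is continuous on $[0,\infty)$ for a.e. $r$. If $Z$ is not sufficient, these continuous functions span a nondense subspace of some $C[0,c]$, and the Hahn–Banach theorem provides $\nu$. The converse is clear. □

## 3. Uniform approximation with a single centroid

For a complex Borel function $f$, locally bounded on $[0,\infty)$, let
$$F_f(z)=\int_0^1f(t)\,t^{-z-1}dt\quad(\operatorname{Re}z<0),\qquad\text{so that}\quad|F_f(z)|\le\frac{\sup_{(0,1)}|f|}{|\operatorname{Re}z|}.\tag{3.1}$$
The next lemma adapts the Carleman transform method from the theory of mean-periodic functions [16, 17].

**Lemma 3.1.** *Suppose $m\star f=0$ a.e. for some admissible $m\neq0$. Then $F_f$ extends meromorphically to $\mathbb C$. Its poles lie in $\operatorname{Re}z\ge0$, and those on the imaginary axis are simple. Let $\Lambda(f)$ be the set of poles, with multiplicities. Let $E(f)$ be the span of the functions $t^\omega\log^lt$, with $\omega\in\Lambda(f)$ and $l$ less than the multiplicity of $\omega$. Then:*

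*(i) $\mathcal Mm$ vanishes on $\Lambda(f)$, multiplicities included.*

*(ii) For every $R\in I$, $f$ lies in the closure of $E(f)$ in $L^2(0,R)$. In particular, $f\in E(f)$ if $\Lambda(f)$ is finite.*

*(iii) If $f$ is bounded, then $\Lambda(f)\subset i\mathbb R$.*

*Proof.* For any admissible $m$ and $-a<\operatorname{Re}z<0$, Fubini's theorem yields
$$F_{m\star f}=\mathcal Mm\cdot F_f-G,\qquad G(z)=\int\!\!\int_t^1\Big(\frac tu\Big)^zf(u)\,\frac{du}u\,dm(t),\tag{3.2}$$
and $G$ is holomorphic for $\operatorname{Re}z>-a$. For the given $m$, we obtain $F_f=G/\mathcal Mm$. Together with (3.1), this proves the opening assertions and (i).

After a dilation, assume that the largest point of $\operatorname{supp}m$ is $1$. Then $\mathcal Mm$ is bounded on $\operatorname{Re}z>-a$, and $|G|\le C_m\sup_{(0,1)}|f|$ there. Moreover, $m\star f_r=0$ a.e., and $F_{f_r}-r^zF_f$ is entire. The leading Laurent coefficient of $F_{f_r}$ at a pole $\omega$ is therefore $r^\omega$ times that of $F_f$. If $f$ is bounded, the estimate for $G$, applied to $f_r$, bounds this coefficient uniformly in $r$. This proves (iii).

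Next we show that $f=0$ a.e. if $\Lambda(f)=\emptyset$. Consider the canonical factorization of $\mathcal Mm$ in the half-plane $\Pi=\{\operatorname{Re}z>-a/2\}$. As $\mathcal Mm$ is holomorphic across $\partial\Pi$, its singular factor is a multiple of $e^{-\kappa z}$ with $\kappa\ge0$. By the Paley–Wiener theorem $\operatorname{supp}m\subset(0,e^{-\kappa}]$, so $\kappa=0$. The Blaschke factor of $\mathcal Mm$ divides $G$, because $F_f$ has no poles. Hence $F_f$ is in the Smirnov class of $\Pi$. Being bounded on $\partial\Pi$, it is bounded on $\Pi$. Now (3.1) and Liouville's theorem give $F_f=0$, so $f=0$ a.e. on $(0,1)$. The same applies to every $f_r$.

Finally, let $h\in L^2(0,R)$ annihilate $E(f)$, and put $dm'=h\,dt$. This measure is admissible, and $\mathcal Mm'$ vanishes on $\Lambda(f)$. The function $g=m'\star f$ is locally bounded, is continuous on $I$, and satisfies $m\star g=0$. By (3.2), $F_g$ has no poles. Hence $g=0$, and in particular $\int_0^R fh\,dt=g(1)=0$. This proves (ii). □

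**Lemma 3.2.** *Suppose $Z$ is not sufficient for $\sigma$, and let $\nu$ be as in Lemma 2.1(ii). Then $U_\nu(s,\cdot)$ vanishes on $\Lambda(f)$ for every $s\in\overline Z\cap I$. If $Z$ is infinite, $\Lambda(f)$ contains only finitely many even integers.*

*Proof.* The first claim follows from Lemmas 3.1(i) and 2.1(i). If $2k\in\Lambda(f)$, then by (2.1) the polynomial $\sum_{j\le k}e_{k-j}(s)\int e_j\,d\nu$ vanishes on $Z$. When $Z$ is infinite, this forces $\int e_j\,d\nu=0$ for all $j\le k$. Since $\nu\ne0$, such $k$ are bounded. □

**Theorem 3.3.** *Every one-point set is sufficient for the activation function $\sigma$ in each of the following cases:*

*(i) its profile is bounded and nonconstant, and has a limit at $0$;*

*(ii) $\sigma$ is smooth at the origin and $\sigma\notin\pi_\mu\cup\mathcal F_\mu$.*

*Proof.* Assume that some $\{s\}$ is not sufficient, so that Lemma 3.1 applies with $m=\nu_s$.

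In case (i), $\Lambda(f)\subset i\mathbb R$. Also, $F_f(z)+f(0+)/z=o(1/|\operatorname{Re}z|)$ as $\operatorname{Re}z\to0-$. So the only possible pole is a simple one at $0$, and $f$ is constant by Lemma 3.1(ii), a contradiction.

In case (ii), $F_f(z)-\sum_{k\le n}d_k/(2k-z)$ is holomorphic for $\operatorname{Re}z<2n+2$. Hence $\Lambda(f)=\{2k:d_k\ne0\}$, and all the poles are simple. By (A), $\sum_{d_k\ne0}1/(k+1)<\infty$. By Lemma 3.1(ii), on every $[0,R]$ the primitive $\int_0^tf$ is a uniform limit of combinations of the $t^{2k+1}$ with $d_k\ne0$. By (D), $f$ is entire, and its Taylor series must be $\sum d_kt^{2k}$. Thus $\sigma\in\pi_\mu\cup\mathcal F_\mu$, a contradiction. □

For instance, one centroid suffices for the profiles $e^{-t^2}$, $e^{-t}$, $(1+t^2)^{\pm1/2}$ and $\chi_{[0,1]}$.

## 4. Uniform approximation with finitely many centroids

We now show that no finite set is sufficient for $\sigma\in\mathcal F_\mu$. The difficulty is that terms with different centroids may cancel. We control this on the real axis by counting sign changes, and in the complex plane by Fabry's theorem.

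For $h=\sum b_jx^{2j}$, put $|h|_\rho=\sum|b_j|\rho^{2j}$. Let $\|h\|_c$ be the maximum of $|h|$ on $[0,c]$.

**Lemma 4.1.** *Let $c_i\in\mathbb R$, $s_i\in I$ and $k_i\in\mathbb N_0$, and write $\sum_{i=1}^Nc_iT_{s_i}e_{k_i}=\sum_k b_ke_k$. Then the sequence $(b_k)$ has at most $2N$ sign changes.*

*Proof.* Let $S=\max s_i$ and $\alpha=2\mu+1$. Let $\mathcal V_r$ consist of the real Radon measures $\eta$ on $(0,S]$ for which $(0,S]$ splits into consecutive intervals $J_0,\dots,J_r$, possibly empty or degenerate, with $(-1)^l\eta\ge0$ on $J_l$. Multiplication by a positive continuous function preserves $\mathcal V_r$. Adding a point mass maps $\mathcal V_r$ into $\mathcal V_{r+2}$.

Put $\mathcal I\eta=h(u)\,du$, where $h(u)=\eta((u,S])$. We claim:

(∗) If $\eta\in\mathcal V_r$, then $\mathcal I\eta\in\mathcal V_r$. If, in addition, $\eta$ is finite with $\eta((0,S])<0$, then $r\ge1$ and $-\mathcal I\eta\in\mathcal V_{r-1}$.

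Indeed, suppose $h$ takes nonzero values of alternating signs at $u_0<\dots<u_p$, and set $u_{p+1}=S$. Then $\eta((u_i,u_{i+1}])$ has the sign of $h(u_i)$. So $(u_i,u_{i+1}]$ meets an interval $J_{l_i}$ of that sign, and $l_0<\dots<l_p\le r$. Hence $p\le r$, and $p\le r-1$ if $h(u_0)<0$. Apply this to a longest alternating sequence, which starts with a negative value when $h(0+)<0$. This gives (∗).

Define $Q\eta=u^\alpha\,\mathcal I(u^{-\alpha}\,\mathcal I\eta)$. Since
$$\int_0^su^{-\alpha}\int_0^ue_l(t)\,t^\alpha\,dt\,du=e_{l+1}(s),$$
$Q$ preserves finite measures, and $\int e_l\,dQ\eta=\int e_{l+1}\,d\eta$. Let $\eta_k=0$ for $k>\max k_i$, and define downwards
$$\eta_k=Q\eta_{k+1}+\sum_{k_i=k}c_i\delta_{s_i}.$$
By (2.1), $\eta_k((0,S])=\sum_{k_i\ge k}c_ie_{k_i-k}(s_i)=b_k$.

As $k$ decreases, we maintain a sign $\epsilon$ and an integer $r\ge0$ with $\epsilon Q\eta_{k+1}\in\mathcal V_r$, starting from $(\epsilon,r)=(1,0)$. At step $k$, first increase $r$ by $2$ for each point mass added, so that $\epsilon\eta_k\in\mathcal V_r$. Then, if $\epsilon b_k<0$, replace $(\epsilon,r)$ by $(-\epsilon,r-1)$. Now $\epsilon b_k\ge0$, and (∗) gives $r\geq0$ and $\epsilon Q\eta_k\in\mathcal V_r$. The increments of $r$ add up to $2N$, so $\epsilon$ changes at most $2N$ times. □

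**Lemma 4.2.** *Let $h=\sum b_jx^{2j}$ be a real polynomial. Let $\Sigma\subset\mathbb N_0+\frac12$ be a finite set such that $\sum_{\zeta\in\Sigma}1/\zeta\le L$ and the sequence $b_j\prod_{\zeta\in\Sigma}(\zeta-j)$ does not change sign. Then, with $A=16e^{2L+1}$,*
$$|h|_{c/A}\le A\|h\|_c\qquad(c\in I).$$

*Proof.* By partial fractions,
$$M(z)=\frac1{z+1}\prod_{\zeta\in\Sigma}\frac{\zeta-z}{\zeta+z+1}=\int_0^1y^z\phi(y)\,dy,$$
where $\phi$ is a combination of $1$ and the $y^\zeta$ (a Müntz–Legendre polynomial [9]). On $\operatorname{Re}z=-1/2$ we have $|M(z)|=1/|z+1|$, so $\|\phi\|_{L^2(0,1)}=1$ by Plancherel's theorem. The sign condition gives
$$\sum_j|b_j|\,c^{2j}|M(j)|=\Big|\int_0^1h(c\sqrt y)\,\phi(y)\,dy\Big|\le\|h\|_c .$$

It remains to see that $|M(j)|\ge A^{-2j-1}$. A factor with $\zeta>2j$ is at least $e^{-2(2j+1)/\zeta}$, so together these factors are at least $e^{-2L(2j+1)}$. All the factors have modulus at most $1$. For $j\ge1$, the modulus of the product of those with $\zeta<2j$ is therefore at least that of the product over all $2j$ half-integers in $(0,2j)$. The latter is at least $((1/2)_j)^2(4j)^{-2j}\ge(8e)^{-2j}$. Lastly, $1/(j+1)\ge2^{-2j}$. □

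By (2.1), $T_sx^{2k}$ has nonnegative coefficients, so $|T_sx^{2k}|_\rho\le(\rho+s)^{2k}$. Thus $T_s$ acts termwise on even power series, and
$$|T_sv|_\rho\le|v|_{\rho+s}.\tag{4.1}$$

**Lemma 4.3.** *Let $0<s_1<\dots<s_n$. Let $v_1,\dots,v_n$ be even power series whose exponents have density zero, with radii of convergence $R_i>s_n$. If $\sum_iT_{s_i}v_i$ converges for $|z|<\rho$, then $R_i\ge\rho$ for all $i$.*

*Proof.* Let $P$ be the coefficientwise map $e_k\mapsto z^{2k}/(2k)!$. It multiplies the coefficient of $z^{2k}$ by $(\mu+1)_k/(1/2)_k$, so it preserves gaps and radii of convergence. From (2.1) and $\int(s\cos\theta)^{2l}dw=(2l)!\,e_l(s)$ we get $PT_s=H_sP$, where
$$(H_su)(z)=\int_0^\pi u(z+s\cos\theta)\,dw(\theta).$$
Put $u_i=Pv_i$. Then $H_{s_i}u_i$ is holomorphic on $\Omega_i=\{|z+s_i|<R_i,\ |z-s_i|<R_i\}$, and $\sum_i H_{s_i}u_i$ extends holomorphically to $|z|<\rho$.

Suppose $\min R_i<\rho$. Then $\Omega=\bigcap\Omega_i$ is a convex neighbourhood of $0$ whose closure lies in $|z|<\rho$. The circles $|z\pm s_i|=R_i$ have distinct centres, so some $z_0\in\partial\Omega$ lies on exactly one of them. By symmetry, we may assume $|z_0+s|=R$, where $(s,R,u)=(s_i,R_i,u_i)$ for some $i$. The other summands are holomorphic near $z_0$, so $H_su$ extends holomorphically to a disc around $z_0$. We shall deduce that $u$ extends across $z_0+s$, contrary to (C).

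Write $(H_su)(z)=\int_0^{2s}u(z+s-y)\,k(y)\,dy$. By the asymptotics of Bessel functions [18, §10.40], for $\operatorname{Re}\xi\geq1$ the Laplace transform of $k$ is
$$e^{-s\xi}j_\mu(is\xi)=C\xi^{-\mu-1/2}\big(1+O(|\xi|^{-1})+O(e^{-2s\operatorname{Re}\xi})\big),\qquad C\neq0 .$$
Its reciprocal is holomorphic and polynomially bounded on some right half-plane. Hence there is a distribution $Y$, supported in $[0,\infty)$, with $Y*k=\delta$.

Take $\chi\in C_c^\infty(-2\varepsilon,2\varepsilon)$ equal to $1$ on $[-\varepsilon,\varepsilon]$. Then $\delta=(\chi Y)*k+Y_1$, where $Y_1=((1-\chi)Y)*k$ is supported in $[\varepsilon,2s+2\varepsilon]$. For small $\varepsilon$, and $z\in\Omega$ near $z_0$,
$$u(z+s)=\big\langle\chi Y,\,(H_su)(z-\cdot)\big\rangle+\big\langle Y_1,\,u(z+s-\cdot)\big\rangle .$$
The first term is holomorphic near $z_0$. So is the second: as $|z_0-s|<R$, convexity gives $|z_0+s-y|<R$ for $\varepsilon\le y\le2s+2\varepsilon$. This is the required extension. □

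**Theorem 4.4.** *Let $Z\subset I$ be finite and nonempty, and let $K\subset\mathbb N_0$. The space $X=\operatorname{span}\{T_se_k:s\in Z,\ k\in K\}$ is dense in $C[0,c]$ for all $c\in I$ if, and only if, $\sum_{k\in K}1/(k+1)=\infty$. If the series converges and $c$ is large, every function in the closure of $X$ is real analytic near $0$.*

*Proof.* Suppose the series diverges and $\nu$ annihilates $X$. Then $\nu_s=0$ for $s\in Z$ by (A), and so $\nu=0$.

Now let the series converge, and write $Z=\{s_1<\dots<s_n=S\}$. With $N(t)=n\cdot\#\{k\in K:k\le t\}$, we have
$$L=\sum_{p\ge0}2^{1-p}\big(2N(2^{p+2})+1\big)<\infty .$$
Let $A$ be as in Lemma 4.2 and fix $c>16A^2S$. Set $\rho=c/A$ and $\rho'=2\sqrt{Sc}$, so that $S<\rho'$ and $2\rho'<\rho<c$. For an $n$-tuple $v$ of real series $v_i=\sum_{k\in K}d_{ik}x^{2k}$, write $\Phi v=\sum_iT_{s_i}v_i$ and $|v|_r=\sum_i|v_i|_r$.

*Step 1.* Let the $v_i$ be polynomials, and $g=\Phi v$. Split $\mathbb N_0$ into the blocks $B_0=\{0,1\}$ and $B_p=\{j:2^p\le j<2^{p+1}\}$ for $p\ge1$. For $j\in B_p$, let $b_j$ be the coefficient of $x^{2j}$ in
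$$\sum_{i}\sum_{k\le2^{p+2}}d_{ik}T_{s_i}x^{2k},$$
and put $h=\sum b_jx^{2j}$.

Let $\Sigma$ consist of the numbers $j-\frac12$ such that $b_j$ and the preceding nonzero coefficient have opposite signs. By Lemma 4.1, $B_p$ contributes at most $2N(2^{p+2})+1$ points to $\Sigma$, each of size at least $2^{p-1}$. Lemma 4.2 therefore gives $|h|_\rho\le A\|h\|_c$.

We have $T_sx^{2k}=\sum_j\kappa_{kj}s^{2k-2j}x^{2j}$, with $\kappa_{kj}\ge0$ and $\sum_j\kappa_{kj}\le4^k$. The difference $g-h$ receives from $d_{ik}T_{s_i}x^{2k}$ only monomials with $j<k/2$, and for these $S^{2k-2j}c^{2j}\le(Sc)^k$. Hence $|g-h|_c\le|v|_{\rho'}$, and
$$|\Phi v|_\rho\le A\|\Phi v\|_c+(A+1)|v|_{\rho'}.\tag{4.2}$$

*Step 2.* By (4.1), the tuples of series for which $|v|_{\rho'}+|\Phi v|_\rho$ is finite form a Banach space under this norm. Since $K$ has density zero, Lemma 4.3 shows that they all satisfy $|v|_{2\rho'}<\infty$. The closed graph theorem yields
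$$|v|_{2\rho'}\le C\big(|v|_{\rho'}+|\Phi v|_\rho\big).\tag{4.3}$$

*Step 3.* For tuples of polynomials, (4.2) and (4.3) give
$$|v|_{2\rho'}+|\Phi v|_\rho\le C'\big(\|\Phi v\|_c+|v|_{\rho'}\big).$$
Choose $k_0$ with $4^{k_0}\ge C'$. If $v$ involves only indices $k\ge k_0$, then $C'|v|_{\rho'}\le|v|_{2\rho'}$, and so $|\Phi v|_\rho\le C'\|\Phi v\|_c$.

These functions $\Phi v$ form a subspace $X_0$ of finite codimension in $X$. By the last inequality, every element of $\overline{X_0}$ is the sum of a power series on $[0,\rho)$. As $\overline X$ is the sum of $\overline{X_0}$ and a finite-dimensional space of polynomials, the same holds for $\overline X$. In particular, $\overline X\neq C[0,c]$. □

**Theorem 4.5.** *Let the activation function $\sigma\notin\pi_\mu$ be smooth at the origin. If $\sigma\notin\mathcal F_\mu$, every nonempty set is sufficient. If $\sigma\in\mathcal F_\mu$, a set is sufficient if, and only if, it is infinite.*

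*Proof.* The first assertion is Theorem 3.3(ii). Let $\sigma\in\mathcal F_\mu$ and $K=\{k:d_k\neq0\}$. Each $T_sf_r$ is a locally uniform limit of combinations of the $T_se_k$ with $k\in K$, so Theorem 4.4 rules out finite sets. The poles of $F_f$ are the infinitely many points $2k$ with $k\in K$, so infinite sets are sufficient by Lemma 3.2. □

## 5. Uniform approximation with unbounded or somewhere dense sets of centroids

In this section $\sigma$ is an arbitrary activation function.

**Lemma 5.1.** *If an unbounded set $Z$ is not sufficient for $\sigma$, then $\sigma\in\pi_\mu\cup\mathcal P_\mu$.*

*Proof.* Take $\nu$ as in Lemma 3.2, and let $l$ be the least index with $\int e_l\,d\nu\ne0$. By (2.2),
$$s^{2l-z}U_\nu(s,z)\to q_l(z)\int e_l\,d\nu\qquad(s\to\infty),$$
locally uniformly in $z$. Hence $q_l$ vanishes on $\Lambda(f)$, multiplicities included. Its zeros have the form $2i$ or $2i-2\mu$. They are simple if $\mu\notin\mathbb Z$, and they are even integers of multiplicity at most two if $\mu\in\mathbb Z$. Lemma 3.1 now gives the required form of $f$. □

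The next lemma is related to unique continuation for fractional powers of the Laplacian. The use of a Carlson-type theorem for such a purpose appears, for instance, in Feizmohammadi and Lin [19].

**Lemma 5.2.** *If $\overline Z$ contains an open interval $J\subset I$ and $Z$ is not sufficient for $\sigma$, then $\sigma\in\pi_\mu\cup\mathcal R_\mu$.*

*Proof.* Take $\nu$ as in Lemma 3.2, and a nonzero $\phi\in C_c^\infty(J)$ of Gevrey order $3/2$. The coefficients of $\Delta$ are analytic on $I$, so $|\Delta^l\phi|\le C^{l+1}(2l)!^{3/2}$. Put $\widehat\phi(y)=\int j_\mu(sy)\phi(s)s^{2\mu+1}ds$. From $\widehat{\Delta^l\phi}=(-y^2)^l\widehat\phi$ we get $|\widehat\phi(y)|\le C\exp(-\varepsilon y^{2/3})$ for $y\geq0$, with some $\varepsilon>0$. Define
$$W(z)=\int_0^\infty y^{-z-1}\,\widehat\nu(y)\widehat\phi(y)\,dy\quad(\operatorname{Re}z<0),\qquad M_l(z)=\int U_\nu(s,z)(\Delta^l\phi)(s)\,s^{2\mu+1}ds .$$
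Then $W\not\equiv0$, since $\widehat\nu$ and $\widehat\phi$ are nonzero entire functions. Each $M_l$ vanishes on $\Lambda(f)$.

For $-\mu-\frac12<\operatorname{Re}z<0$, the integral
$$\gamma(z)=\int_0^\infty y^{-z-1}j_\mu(y)\,dy=\frac{\Gamma(\mu+1)\,\Gamma(-z/2)}{2^{z+1}\,\Gamma(\mu+1+z/2)}$$
converges absolutely. Fubini's theorem and analytic continuation give
$$\gamma(z)M_l(z)=(-1)^lW(z-2l)\qquad(-\mu-\tfrac12<\operatorname{Re}z<2l).\tag{5.1}$$
In $\operatorname{Re}z\ge0$, the function $\gamma$ has no zeros, and its only poles are simple ones at $2\mathbb N_0$. Let $\Lambda'$ be obtained from $\Lambda(f)$ by lowering by one the multiplicity of each even integer in it. By (5.1), if $\omega\in\Lambda'$ and $l$ is large, $W$ vanishes at $\omega-2l$ with at least the multiplicity of $\omega$ in $\Lambda'$.

Consider $h(z)=W(-1-z)/\Gamma(\frac32(1+z))$. The decay of $\widehat\phi$, together with the inequality $|\Gamma(x+iy)|\ge\Gamma(x)e^{-\pi|y|/2}$ for $x\ge\frac12$ [18, (5.6.7)], gives
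$$|h(z)|\le Ce^{C\operatorname{Re}z+\frac{3\pi}4|\operatorname{Im}z|}\qquad(\operatorname{Re}z\ge0).$$
By (B), $h$ cannot vanish on two progressions, nor doubly on one. So the points of $\Lambda'$ are simple and mutually congruent modulo $2$. As $f$ is real, $\Lambda'$ is symmetric under conjugation, and hence its points are real.

By Lemma 3.1(ii), it only remains to show that $\Lambda(f)$ is finite. It contains finitely many even integers, by Lemma 3.2. Comparing (5.1) with its case $l=0$ and continuing analytically, we find
$$\gamma(z)M_l(z)=(-1)^l\gamma(z-2l)M_0(z-2l)\qquad(\operatorname{Re}z\ge2l).$$
If $\Lambda(f)\setminus2\mathbb N_0$ were infinite, $M_0$ would therefore vanish on a whole progression. Since $|M_0(z)|\le Ce^{C\operatorname{Re}z}$ for $\operatorname{Re}z\geq0$, (B) would force $M_0\equiv0$. Then $W\equiv0$, a contradiction. □

**Lemma 5.3.** *(i) No bounded set is sufficient for $\sigma\in\mathcal R_\mu$.*

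*(ii) A set that is sufficient for $\sigma\in\mathcal P_\mu$ is dense in $I$.*

*Proof.* (i) Choose $\kappa>\max\{\mu,0\}$ with $\kappa+\beta/2\in\mathbb N$. Let $\nu^c$ be the probability measure on $(0,c)$ proportional to $(c^2-x^2)^{\kappa-\mu-1}x^{2\mu+1}dx$. We claim that
$$U_{\nu^c}(s,z)=\mathcal M\nu^c(z)\;{}_2F_1\Big(-\frac z2,\,-\frac z2-\kappa;\,\mu+1;\,\frac{s^2}{c^2}\Big)\qquad\Big(s\le\frac c3,\ \operatorname{Re}z\ge0\Big).\tag{5.2}$$
Formulas of this type are known for powers of the Laplacian [20]; here is a short proof.

For $z=2k$, (5.2) follows from (2.1) and $\mathcal M\nu^c(2k)=c^{2k}(\mu+1)_k/(\kappa+1)_k$. Since $l!/(\mu+1)_l\le2^l$ and $2s^2/c^2\le\frac14$, the hypergeometric series is bounded in modulus by
$$\Big(\sum_l\frac{(|z|/2+\kappa)_l}{l!}\,2^{-l}\Big)^2=2^{|z|+2\kappa}.$$
As $\log2<\pi/2$, (B) shows that the difference of the two sides of (5.2) vanishes identically.

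The series in (5.2) terminates when $z\in2\mathbb N_0$ or $z\in\beta+2\mathbb N_0$. If $\beta$ is even, both upper parameters are nonpositive integers at $z\in\beta+2\mathbb N_0$, so its derivative in $z$ terminates there as well.

Now let $Z\subset(0,S]$. All the $f_r$ lie in the span of finitely many functions $\psi$ of the forms $t^{2k}$ and $t^{2k}\psi_\beta(t)$. For each such $\psi$ and $c\ge3S$, we have just seen that $s\mapsto\int T_s\psi\,d\nu^c$ is a polynomial on $(0,S]$, of degree bounded independently of $c$. The measures $\nu^c$ are linearly independent. Some nonzero finite combination of them therefore makes all these polynomials vanish, and Lemma 2.1(ii) applies.

(ii) The form of $q_l$ shows that, for some $l$, $\Delta^lf_r=0$ on $I$ for every $r$. If $Z$ is not dense, take a nonzero real $\phi\in C_c^\infty(I)$ whose support misses $Z$. Put $d\nu=(\Delta^l\phi)\,x^{2\mu+1}dx$, a nonzero measure. For $s\in Z$ we have $T_s\phi\in C_c^\infty(I)$, and integration by parts gives
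$$\int T_sf_r\,d\nu=\int f_r\,\Delta^l(T_s\phi)\,x^{2\mu+1}dx=0 .$$
So $Z$ is not sufficient. □

**Theorem 5.4.** *Let $\sigma\notin\pi_\mu$ be an activation function, and let $Z\subset I$ be nonempty.*

*(i) If $\sigma\in\mathcal P_\mu$, then $Z$ is sufficient if, and only if, it is dense in $I$.*

*(ii) If $\sigma\in\mathcal R_\mu\setminus\mathcal P_\mu$, then $Z$ is sufficient if, and only if, it is unbounded.*

*(iii) If $\sigma\notin\mathcal R_\mu$, then $Z$ is sufficient whenever it is unbounded or somewhere dense.*

*Proof.* Everything follows from Lemmas 5.1–5.3, except the sufficiency of dense sets in (i). In that case $\sigma\in C_\mu\setminus\pi_\mu$, so $I$ is sufficient by [5, Theorem 3.3]. As $s\mapsto T_sf_r$ is continuous into $C[0,c]$, every dense subset of $I$ is sufficient too. □

**Remark 5.5.** *In terms of profiles, the order $\mu$ enters the classification only through $\mathcal P_\mu$. For the thin-plate profile $t^2\log t$, any sequence of centroids tending to infinity suffices when $\mu\notin\mathbb N_0$, whereas a dense set is needed when $\mu\in\mathbb N_0$.*

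## 6. Conclusions

For nonpolynomial activation functions that are smooth at the origin, the least number of centroids giving the UAP is either one or infinite, and their location is irrelevant. The second case occurs precisely for entire profiles with Fejér gaps. For arbitrary activation functions, sufficiency has been decided for every unbounded or somewhere dense set of centroids.

One case remains open: bounded, nowhere dense sets, for activation functions outside $\mathcal R_\mu$ that are covered by neither Theorem 3.3 nor Theorem 4.5. There, Lemma 3.1 gives a necessary condition for the UAP to fail. The profile must be, locally in $L^2$, a limit of Müntz sums whose exponents satisfy the summability condition in (A).
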